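# A Square-Root Law for Network-Wide Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

How many calibration residuals does a joint prediction set for all $I$ sensors of a network need in order to be both valid and small? We construct a conformal predictor that is valid under exchangeability and competes in volume with any $p$-dimensional closed convex cone of precision matrices. On every sample, its log-volume exceeds by at most $O(\sqrt p\log(nI))$ that of the best ellipsoid in the cone containing $O(\sqrt p)$ more of the $n$ residuals than the nominal count. For $p=o(I^2/\log^2 I)$, any $n\gg\sqrt p$ therefore suffices to match the best volume radius, up to a fixed coverage margin. The order $\sqrt p$ is optimal for banded matrices and for every connected graph of bounded degree. For tail-up ellipsoids with free link coefficients on a stream network of bounded in-degree, the critical sample size is an explicit height index of the network, between $\log I$ and $\sqrt I$. Convex prediction sets, by contrast, need $\Omega(I)$ residuals on these networks in the worst case. The competing ellipsoids are centered at the forecast and respect an arbitrarily fine, prespecified resolution; their condition numbers are unrestricted. The predictor is not computationally efficient.

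## 1 Introduction

Forecast errors on river and road networks travel with the flow, so decisions about a whole network call for a joint prediction set. Zhang et al. [1] build such sets by adding a topology-induced precision matrix to a Mahalanobis conformal score. Their experiments suggest that topology can compensate for scarce calibration data. They confine the method to about thirty sensors, regard much larger problems as statistically ill-posed, and leave full networks and general graphs for future work.

The underlying question is how much data topology can save when no model for the residuals is trusted. There are two obstacles. ($i$) *Many parameters*: a network model with its own coefficient on each link has $p\asymp I$ parameters, and the usual distribution-free arguments need a sample at least that large. ($ii$) *Unseen directions*: a tributary may be quiet throughout calibration and flood at test time, along a direction and at a scale that the data have not revealed.

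We show that the second obstacle pays for itself. If new residuals keep revealing new directions, then the best ellipsoid must accommodate many of them, whereas one residual uses only a few. A non-convex set can spend the volume saved in this way on its uncertainty about the parameters. The saving overtakes the cost at about $\sqrt p$ residuals.

Our contributions, under the conventions of Section 3, are as follows.

- We prove a square-root law for every closed convex cone of precision matrices (Theorem 2). The volume guarantee is deterministic and holds against the ellipsoid fitted to the calibration data itself.
- We determine the critical sample size, up to constants, for every stream network of bounded in-degree and every connected graph of bounded degree (Theorems 2–4). Below it, no valid procedure attains any finite volume ratio.
- We show that convex sets, including all Mahalanobis sets, cannot obtain these worst-case savings. Against polynomially scaled network ellipsoids they need $\Omega(I)$ residuals, while any $n\gg\log I$ suffices for our sets (Theorem 5 and Corollary 1).

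## 2 Related Works

The tail-up model comes from spatial hydrology [2]. Ellipsoidal conformal sets for time series appear in [3], and [1] adds stream topology. Dua, Chepuri and Mateos [4] use graph regularization to fit ellipsoids from fewer residuals than nodes, with guarantees on coverage and on the error of the shape matrix. Our target is volume relative to the best member of a family, for arbitrary residuals.

This benchmark is the restricted volume optimality of Gao, Shan, Srinivas and Vijayaraghavan [5], which builds on minimum-volume set estimation [6]. Uniform convergence attains it once $n$ exceeds the VC dimension. The scenario bounds of Lützow et al. [7] for constraint removal lose coverage of order $p/n$. Core sets [8] describe approximately minimal unrestricted ellipsoids with a number of points nearly linear in $I$. For families with $p\ge I$, none of these bounds is informative when $n\ll I$. The papers [9, 10] study running time, and [9] shows that leaving the comparator family helps computationally. Our separation is statistical.

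Several ingredients are classical. We use John's extremal ellipsoid [11], sample compression [12], the halving argument [13], mixtures over nets [14], and conformal calibration of density level sets [15]. Improper estimators are also known to help in misspecified density estimation [16]. The new steps are Lemma 2, which turns uncertainty about scale into a volume saving, and Lemma 6, which relates that saving to the direction of flow.

## 3 Problem

Let $x_t=Y_t-\hat f(X_t)\in\mathbb R^I$ be the residuals of a fitted forecaster. A procedure maps $S=(x_1,\dots,x_n)$ to a set $\mathcal C$ and predicts $\hat f(X_{n+1})+\mathcal C$. Fix $\alpha\in(0,1)$. The procedure is *valid* if $\mathbb P(x_{n+1}\in\mathcal C)\ge1-\alpha$ whenever $x_1,\dots,x_{n+1}$ are exchangeable. The nominal count is $r=\lceil(1-\alpha)(n+1)\rceil$.

For $A\succ0$, write
$$E(A)=\{x:x^\top Ax\le1\},\qquad V(A)=\log\operatorname{vol}E(A).$$
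The user fixes a resolution $\rho>0$, and $A$ is *admissible* if $\rho e_i\in E(A)$ for every coordinate vector $e_i$. Any given ellipsoid is admissible for small enough $\rho$. We rescale so that $\rho=1$; admissibility then means $A_{ii}\le1$ for all $i$. Let $\kappa(A)$ be the longest semi-axis of $E(A)$ in these units.

**Definition 1 (Slack and excess).** A procedure has *slack* $t$ and *excess* $b$ against a family $\mathcal A$ if
$$\operatorname{vol}\mathcal C\le e^{b}\operatorname{vol}E(A)$$
for every sample $S$ and every admissible positive definite $A\in\mathcal A$ whose ellipsoid contains at least $r+t$ points of $S$.

Efficiency is measured in [1] by the volume radius $\operatorname{vol}^{1/I}$. On that scale, excess $b$ is a factor $e^{b/I}$.

**Cones.** A *cone* $\mathcal K$ is a closed convex cone of positive semidefinite matrices that contains a positive definite matrix. Its dimension is $p$, and $\mathcal K_+$ is its positive definite part. The cone of an undirected graph consists of the positive semidefinite matrices with $A_{uv}=0$ for all distinct non-adjacent $u,v$.

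**Stream networks.** A stream network $\mathcal G$ is a tree on the $I$ sites, directed toward an outlet. Let $\mathrm{pa}(v)$ be the set of sites immediately upstream of $v$, and let $F_v=\{v\}\cup\mathrm{pa}(v)$. The in-degree is $\max_v|\mathrm{pa}(v)|$.

**Definition 2 (Tail-up family).** The family $\mathcal T_{\mathcal G}$ consists of the matrices $A$ with
$$x^\top Ax=\sum_v\sigma_v^{-2}\Big(x_v-\sum_{u\in\mathrm{pa}(v)}\beta_{vu}x_u\Big)^2,\qquad \sigma_v>0,\quad\beta_{vu}\in\mathbb R.$$

This contains the exponential tail-up model used in [1]. Indeed, splitting that model's upstream integral at the sites of $\mathrm{pa}(v)$ gives $x_v=\sum_u\beta_{vu}x_u+\sigma_v\xi_v$ with independent $\xi_v$. There $\beta_{vu}=\sqrt{w(u)/w(v)}\,e^{-\mathrm{dist}(u,v)/\phi}$, for flow weights $w$ and range $\phi$. We leave every coefficient and variance free.

**Definition 3 (Height index).** The *height* of a site is the number of sites on the longest flow path ending there. The *height index* $h=h(\mathcal G)$ is the least integer $h\ge1$ such that at most $h^2$ sites have height greater than $h$.

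Always $h\le\lceil\sqrt I\rceil$. A single channel has $h\sim\sqrt I$, and a complete binary network has $h\sim\log_2I$.

## 4 Proposed Framework

The procedure takes a cone $\mathcal K$ and an integer $m\ge1$. Small subsets of the data propose reference ellipsoids, nearby ellipsoids vote on a new residual, and the average vote is calibrated. Subsets of a sample always mean subsets of its indices.

**Reference ellipsoids.** For a finite collection $U$ of points, let
$$K(U)=\{A\in\mathcal K:\ A_{ii}\le1\text{ for all }i,\ \ u^\top Au\le1\text{ for all }u\in U\}.$$
This set is compact and convex, and it meets $\mathcal K_+$. Let $A_U$ be its unique element of largest determinant, and put $V(U)=V(A_U)$.

**Topology-aware distance.** The Thompson metric is
$$d(A,A')=\min\{t\ge0:e^{-t}A\preceq A'\preceq e^tA\}.$$
The procedure has two versions, which use different distances $D$.

- The *general version* allows any cone and takes $D=d$.
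- The *stream version* uses the cone $\mathcal K_{\mathcal G}$ of sums $\sum_vQ_v$, where $Q_v\succeq0$ is supported on $F_v\times F_v$. This cone contains $\mathcal T_{\mathcal G}$. The distance compares local covariance blocks:
$$D(A,A')=\sum_v d\big((A^{-1})_{F_v},(A'^{-1})_{F_v}\big).$$

In both versions, $D$ satisfies the triangle inequality and $D\le I\,d$.

Fix a maximal set $\mathcal N\subset\mathcal K_+$ with pairwise Thompson distances at least $1/I$. For $N\in\mathcal N$, put $H_N=E(e^{-1/I}N)$. By maximality, every $A\in\mathcal K_+$ has some $N\in\mathcal N$ with $d(A,N)<1/I$, and hence
$$E(A)\subset H_N,\qquad \log\operatorname{vol}H_N\le V(A)+1,\qquad D(A,N)\le1.\tag{1}$$

**Voting score.** For finite collections $U,B$ and integers $s\ge0$ and $j$, define
$$\mathcal H_{s,j}(U,B)=\{N\in\mathcal N:\ D(N,A_U)\le s,\ \ \log\operatorname{vol}H_N\le V(U)+j,\ \ B\subset H_N\}.$$
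This set is finite, by (4) and Lemma 5 in the Appendix. The vote is
$$g_{s,j}(x;U,B)=e^{-V(U)-j}\,\frac{|\mathcal H_{s,j}(U,B\cup\{x\})|}{|\mathcal H_{s,j}(U,B)|},$$
with $0/0=0$. The fraction averages indicators of sets of volume at most $e^{V(U)+j}$, so $\int g_{s,j}\,dx\le1$.

Let $\pi_j=\frac1{3(1+|j|)^2}$. For a list $S$ of at most $n$ points, define
$$f_S(x)=(n+1)^{-4m}\sum_{\substack{U,B\subset S\\|U|\le3m,\ |B|\le m}}\ \sum_{s\ge0,\ j\in\mathbb Z}\pi_s\pi_j\,g_{s,j}(x;U,B).$$
This function takes values in $[0,\infty]$ and has integral at most one. It is symmetric in $S$ and can only increase when a point is added to $S$.

**Uncertainty set construction.** Let $\tau$ be the $r$-th largest of the $n$ values $f_{S\setminus x_i}(x_i)$, with $\tau=0$ if $r>n$. Output
$$\mathcal C=\{x:f_S(x)\ge\tau\}.$$
Markov's inequality gives $\operatorname{vol}\mathcal C\le1/\tau$.

## 5 Theoretical Analysis

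Throughout, $c$ and $C$ denote positive absolute constants, and $C_\Delta$ depends only on $\Delta$. Their values may change between occurrences. Proofs are in the Appendix.

### 5.1 Coverage Validity

**Theorem 1 (Validity).** Both versions of the procedure are valid, for every $n$ and $m$.

### 5.2 Prediction Efficiency

**Theorem 2 (Square-root law).** Run the general version on a cone $\mathcal K$ of dimension $p$.

(a) With $m=\lceil4\sqrt p\rceil$, it has slack $4m\le20\sqrt p$ and excess $C\sqrt p\,\log(2nI)$ against $\mathcal K$.

(b) For every $m\ge1$ and $\kappa\ge1$, it has slack $4m$ and excess
$$C\Big(\frac pm\log(2I\kappa)+m\log(2nI)\Big)$$
against $\{A\in\mathcal K_+:\kappa(A)\le\kappa\}$.

**Remark 1.** The comparator may be chosen after seeing the sample, and the points it omits are arbitrary. Such an in-sample ellipsoid can have almost no coverage. Part (a) says that a valid set can nearly match its volume, with no dependence on scale, resolution or conditioning.

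Directed flow can lower the requirement further.

**Theorem 3 (Stream networks).** Let $\mathcal G$ have in-degree at most $\Delta$ and height index $h$. If $m\ge C_\Delta h$, the stream version has slack $4m$ and excess
$$C_\Delta\Big(\frac{Ih}{m}+m\log(2nI)\Big)$$
against $\mathcal T_{\mathcal G}$.

For the population consequences, fix $0<\delta\le\alpha$. Let $\mathrm{OPT}(P)$ be the infimum of $\operatorname{vol}E(A)$ over admissible members of the family with $P(E(A))\ge1-\alpha+\delta$. As $I\to\infty$, we say that $n=n_I$ *suffices* if there are valid procedures such that, for every $\varepsilon>0$,
$$\sup_P\ \mathbb P_{S\sim P^n}\Big\{(\operatorname{vol}\mathcal C)^{1/I}>(1+\varepsilon)\,\mathrm{OPT}(P)^{1/I}\Big\}\to0 .$$
The supremum is over all distributions on $\mathbb R^I$.

**Corollary 1.** Each of the following suffices:

(a) $n/\sqrt p\to\infty$, for cones with $p=o(I^2/\log^2I)$;

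(b) $n/h\to\infty$, for tail-up families of bounded in-degree;

(c) $n/\log I\to\infty$, for the members with $\kappa(A)\le I^{O(1)}$ of cones with $p=O(I)$.

### 5.3 Optimality

The lower bounds also apply to randomized procedures.

**Theorem 4 (Lower bounds).** Consider one of the following families, with the stated integer $k$, and suppose $k\ge1$.

1. The tail-up family of any stream network, with $k=\lfloor(h-1)/2\rfloor$.
2. The cone of any connected graph of maximum degree $\Delta$, with $k=\lfloor\sqrt{I/\Delta}\rfloor-1$.
3. The cone of matrices of bandwidth $W$, where $1\le W<I$, with a suitable $k\ge\sqrt p/6$.
4. The tail-up family in which $I-1$ sources feed the outlet directly, with $k=I-1$.

Every valid procedure then satisfies the following.

(a) Suppose $n\le(1-\alpha)k/3$. For every finite $b$, there are an admissible member $A$ and a distribution supported in $E(A)$ such that, under i.i.d. sampling,
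$$\mathbb P\{\operatorname{vol}\mathcal C>e^b\operatorname{vol}E(A)\}\ge(1-\alpha)/2.$$

(b) For any $n$, if the procedure has finite excess and integer slack $0\le t\le n-r$, then $t\ge k-1$.

**Remark 2.** The critical sample size and the smallest slack thus have order $\sqrt I$ on every connected graph of bounded degree, and order $h(\mathcal G)$ on every stream network of bounded in-degree. On a complete binary network, using the direction of flow reduces $\sqrt I$ to $\log I$. Family 4 has $2I-1$ parameters and $h=1$. It shows that neither convexity in Theorem 2(a) nor the degree bound in Theorem 3 can be dropped.

**Theorem 5 (Convex sets need linearly many residuals).** Put $a=1-\alpha$, and suppose $I\ge64/a$ and $n\le a^2I/256$. For every valid procedure with convex outputs, there are an admissible diagonal $A$ with $\kappa(A)\le I^5$ and a distribution supported in $E(A)$ such that, under i.i.d. sampling,
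$$\mathbb P\Big\{(\operatorname{vol}\mathcal C)^{1/I}\ge c\,I^{a/64}\,(\operatorname{vol}E(A))^{1/I}\Big\}\ge a/2.$$

**Remark 3.** Every graph cone and every tail-up family contains the positive diagonal matrices. No rule for choosing a Mahalanobis matrix, however it uses the topology, can therefore attain Corollary 1 for these families.

## 6 Limitation

The score sums over a very large collection of ellipsoids, and we give no efficient way to evaluate it. The results settle a sample-size question and do not provide a practical replacement for the method of [1]. Coverage requires exchangeability, although Theorems 2 and 3 hold for every sequence. Comparators are centered at the forecast. The lower bounds are worst-case, and Theorem 4 uses highly elongated ellipsoids, as Theorem 2(b) shows it must when $k\gg(p/I)\log I$. We do not claim that the excess bounds are sharp.

## 7 Conclusion

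Joint prediction over an entire network is statistically feasible with far fewer residuals than sensors, without a model for their distribution. Convex families of precision matrices obey a square-root law, and stream networks of bounded in-degree are governed by their height index. In the worst case, these savings require non-convex sets.

Three questions remain: ($i$) whether the thresholds can be attained in polynomial time; ($ii$) whether the height index has an analogue for braided networks; and ($iii$) how temporal dependence changes the thresholds.

## Appendix A. Theoretical Proofs

### A.1 Proof of Theorem 1

Let $S^+=(x_1,\dots,x_{n+1})$ and $c_i=f_{S^+\setminus x_i}(x_i)$. These values are exchangeable. If $x_{n+1}\notin\mathcal C$, then at least $r$ indices $i\le n$ satisfy
$$c_i\ge f_{S\setminus x_i}(x_i)\ge\tau>c_{n+1}.$$
Among $n+1$ values, at most $n+1-r$ are strictly smaller than $r$ others. The event therefore has probability at most $(n+1-r)/(n+1)\le\alpha$. ∎

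### A.2 Proof of Theorem 2

Lemmas 1–3 apply to both versions. We often use that $K(U')\subset K(U)$ implies $V(U)\le V(U')$.

**Lemma 1.** If $A\in K(U)$, then $\operatorname{tr}(A_U^{-1}A)\le I$, and hence $A\preceq I\cdot A_U$. If also $x^\top Ax\ge L>0$, then
$$V(U\cup\{x\})\ge V(U)+\tfrac12\log\frac{L}{eI}.$$

*Proof.* The derivative of $\log\det$ at $A_U$ in the direction $A-A_U$ is nonpositive. This is the trace bound.

Now put $A'=A_{U\cup\{x\}}$, which lies in $K(U)$. We have $x^\top A_Ux\ge L/I$ and $x^\top A'x\le1$. The least eigenvalue of $A_U^{-1}A'$ is therefore at most $I/L$. The other $I-1$ eigenvalues sum to at most $I$, so their product is at most $e$ by the AM–GM inequality. Thus $\det A'/\det A_U\le eI/L$. ∎

For the rest of A.2 and A.3, fix an admissible $A_*\in\mathcal K_+$. Let $T$ be the list of calibration points in $E(A_*)$.

**Lemma 2 (Uncertainty saves volume).** There are $U\subset T$ with $|U|\le3m$ and $q\in[0,2\log\kappa(A_*)]$ with the following property. For every $B\subset T$ with $|B|\le m$, there is a finite $Z$ with $B\subset Z\subset E(A_*)$ such that:

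1. $d(A_Z,A_U)\le2q+2\log(eI^2)$;
2. $V(Z)\le V(U)$;
3. the saving $G:=V(A_*)-V(Z)$ is at least $mq/2$.

*Proof.* For $J\subset T$, let $L(J)$ be the least $L\ge1$ such that $x^\top Ax\le L$ for all $x\in T$ and $A\in K(J)$. Choose $U_0\subset T$ to minimize $L(U_0)$ subject to $|U_0|\le2m$. Put
$$L=L(U_0),\qquad q=\max\{0,\log(L/(eI))\}.$$
For $x\in T$ and $A\in K(U_0)$, we have $x^\top Ax\le\operatorname{tr}(A)\|x\|^2\le I\kappa(A_*)^2$. Hence $q\le2\log\kappa(A_*)$.

Next choose $U_1\subset T$ to maximize $V(U_0\cup U_1)$ subject to $|U_1|\le m$, and put $U=U_0\cup U_1$. Given $B$, define
$$Z=B\cup L^{-1/2}U_0.$$
Since $L\ge1$, we have $Z\subset E(A_*)$.

*Property 1.* The matrix $A_{U_0}/L$ lies in $K(T)\subset K(U)\cap K(Z)$. Both $A_U$ and $A_Z/L$ lie in $K(U_0)$. By Lemma 1, each of $A_U$ and $A_Z$ is within Thompson distance $\log(IL)\le q+\log(eI^2)$ of $A_{U_0}$.

*Property 2.* By the choice of $U_1$, we have $V(Z)\le V(U_0\cup B)\le V(U)$.

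*Property 3.* Since $A_*\in K(Z)$, we have $G\ge0$. We may therefore assume $L>eI$. Put $T'=L^{-1/2}T$ and $B_0=B$.

Suppose that $i<m$ and that $B_i\subset T$ has at most $m+i$ points. Minimality of $L$ gives $L':=L(B_i)\ge L$. Choose $x\in T$ and $A\in K(B_i)$ with $x^\top Ax=L'$. The quadratic form of $(L/L')A$ is at most $L$ on all of $T$, and equals $L$ at $x$. In particular, $(L/L')A\in K(B_i\cup T')$. With $B_{i+1}=B_i\cup\{x\}$, Lemma 1 gives
$$V(B_{i+1}\cup T')\ge V(B_i\cup T')+q/2.$$
All the points involved lie in $E(A_*)$, and $Z\subset B\cup T'$. After $m$ steps,
$$V(A_*)\ge V(B_m\cup T')\ge V(Z)+mq/2.\qquad∎$$

Let $\Phi(s)$ be the largest number of points of $\mathcal N$ in a closed $D$-ball of radius $s$ centered in $\mathcal K_+$.

**Lemma 3 (Voting).** Take $U$ from Lemma 2, and let $B\subset T\setminus U$ have exactly $m$ points. Take the corresponding $Z$ and $G$, and put $s=\lceil D(A_Z,A_U)\rceil+1$. Then some $z\in B$ satisfies
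$$-\log f_{S\setminus z}(z)\le V(A_*)+\Big[\frac{\log\Phi(s)}m-\frac G2\Big]+Cm\log(2nI).\tag{2}$$

*Proof.* Put $j=\lceil V(Z)-V(U)\rceil+1$. List $B$ as $z_1,\dots,z_m$, and let
$$\nu_i=|\mathcal H_{s,j}(U,\{z_1,\dots,z_i\})|.$$
Then $\nu_0\le\Phi(s)$, and applying (1) to $A_Z$ gives $\nu_m\ge1$. Some $i$ therefore has $\nu_i/\nu_{i-1}\ge\Phi(s)^{-1/m}$.

Neither $U$ nor $\{z_1,\dots,z_{i-1}\}$ uses the index of $z_i$, so their vote is a term of $f_{S\setminus z_i}$. Since $V(U)+j\le V(Z)+2$, this term gives
$$-\log f_{S\setminus z_i}(z_i)\le V(A_*)-G+2+\frac{\log\Phi(s)}m+4m\log(n+1)-\log(\pi_s\pi_j).$$
Both $s$ and $|j|$ are at most $I\,d(A_Z,A_U)+2$. By Lemma 2, this is at most $CI^2(1+G)$. Therefore
$$-\log(\pi_s\pi_j)\le C\log(2I)+4\log(1+G)\le C\log(2I)+G/2.\qquad∎$$

Lemma 3 gives the following reduction.

> **(3)** Suppose the bracket in (2) is at most $b_0$ for every such $B$, and $|T|\ge r+4m$. Then $\log\operatorname{vol}\mathcal C\le V(A_*)+b_0+Cm\log(2nI)$.

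To see this, call $z\in T$ *bad* if $-\log f_{S\setminus z}(z)$ exceeds the right-hand side. By Lemma 3, fewer than $m$ bad points lie outside $U$. So fewer than $4m$ points are bad, and at least $r$ are not. Hence $-\log\tau$ is at most the right-hand side, and $\operatorname{vol}\mathcal C\le1/\tau$ proves (3).

It remains to count net points.

**Lemma 4.** Let $M_0\succ0$ lie in a $p$-dimensional space of symmetric matrices, and let $0<\eta\le1$. The positive definite members within Thompson distance $t$ of $M_0$ can be partitioned into at most $(5e^{2t}/\eta)^p$ cells, such that $M'\preceq(1+\eta)M$ whenever $M$ and $M'$ share a cell.

*Proof.* Use the norm $\|M_0^{-1/2}MM_0^{-1/2}\|_{\rm op}$. The matrices lie in a ball of radius $e^t$. The standard volume bound covers this ball with at most $(1+4e^{2t}/\eta)^p$ balls of radius $\eta e^{-t}/2$. For two of our matrices in one such ball, $M'-M\preceq\eta e^{-t}M_0\preceq\eta M$. ∎

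**Proof of Theorem 2.** Take $\eta=1/I$ in Lemma 4. Since $\log(1+1/I)<1/I$, each cell contains at most one net point. Hence, in the general version,
$$\log\Phi(s)\le p\,(2s+\log(5I)).\tag{4}$$
By Lemma 2, the value of $s$ in Lemma 3 is at most $2q+C\log(2I)$. The bracket in (2) is therefore at most
$$\Big(\frac{4p}m-\frac m4\Big)q+\frac{Cp}m\log(2I).$$
If $m\ge4\sqrt p$, the coefficient of $q$ is nonpositive, and (3) gives part (a). For arbitrary $m$, the bound $q\le2\log\kappa(A_*)$ gives part (b). ∎

### A.3 Proof of Theorem 3

Call a site *high* if its height exceeds $h$, and *low* otherwise. There are at most $\min\{h^2,I\}$ high sites. The low sites form at most $1+\Delta h^2$ subtrees, each with at most $(\Delta+1)^h$ sites. Consequently,
$$\log(2I)\le C_\Delta h.\tag{5}$$

**Lemma 5.** In the stream version, $\log\Phi(s)\le C_\Delta(s+I\log(2I))$ for every integer $s\ge0$.

*Proof.* Fix the center $A_0$ of the ball. Assign to each $N$ in the ball the integers
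$$t_v=\big\lceil d\big((N^{-1})_{F_v},(A_0^{-1})_{F_v}\big)\big\rceil.$$
Their sum is at most $s+I$, so there are at most $2^{s+2I}$ possible vectors $(t_v)$. For a fixed vector, apply Lemma 4 to each covariance block with $\eta=1/(4I^3)$. This gives at most $\prod_v(20I^3e^{2t_v})^{(\Delta+1)^2}$ product cells. It suffices to show that each product cell contains at most one net point.

Suppose $N=\sum_vQ_v$ and $N'$ share a product cell. Each $Q_v$ is positive semidefinite and supported on $F_v\times F_v$, so
$$\operatorname{tr}(NN'^{-1})\le(1+\eta)\sum_v\operatorname{tr}(Q_vN^{-1})=(1+\eta)I.$$
The same holds with $N$ and $N'$ exchanged. The eigenvalues $\lambda_i$ of $NN'^{-1}$ thus satisfy
$$\sum_i(\log\lambda_i)^2\le\sum_i(\lambda_i+\lambda_i^{-1}-2)\le2\eta I<I^{-2}.$$
Hence $d(N,N')<1/I$, which forces $N=N'$. ∎

**Lemma 6 (Flow geometry).** Suppose $A_*\in\mathcal T_{\mathcal G}$. Let $J\subset E(A_*)$ be finite, with $V(J)\ge V(A_*)-G$. Put $\Sigma=A_J^{-1}$ and $\Sigma^*=A_*^{-1}$. Then
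$$\sum_{v\text{ low}}d(\Sigma_{F_v},\Sigma^*_{F_v})\le h(2G+I)+I\log I.$$

*Proof.* Let $\lambda_1,\dots,\lambda_I$ be the eigenvalues of $A_*^{1/2}\Sigma A_*^{1/2}$. Their sum is at most $I$ by Lemma 1, and their product is at least $e^{-2G}$. Since $\max\{1,\lambda\}\le e^\lambda$,
$$\prod_i\min\{1,\lambda_i\}\ge e^{-2G-I}.\tag{6}$$
Let $\delta_v\ge0$ be least such that $\Sigma_{F_v}\succeq e^{-\delta_v}\Sigma^*_{F_v}$. As $\Sigma\preceq I\cdot\Sigma^*$, the term for $v$ in the lemma is at most $\delta_v+\log I$.

Fix one height, and consider the sites of that height with $\delta_v>0$. For each, choose a vector $a_v$ supported on $F_v$ such that
$$a_v^\top\Sigma^*a_v=1,\qquad a_v^\top\Sigma a_v=e^{-\delta_v}.$$
Distinct sites of equal height have disjoint upstream subtrees. The matrix $\Sigma^*$ is the covariance of the recursion $x_v=\sum_u\beta_{vu}x_u+\sigma_v\xi_v$ with independent standard normal $\xi_v$. In this recursion, the block $F_v$ depends only on innovations in the upstream subtree of $v$. Hence $a_u^\top\Sigma^*a_v=0$ for $u\ne v$, and the vectors $A_*^{-1/2}a_v$ are orthonormal.

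The matrix $(a_u^\top\Sigma a_v)_{u,v}$ is therefore a compression of $A_*^{1/2}\Sigma A_*^{1/2}$. By Cauchy interlacing and (6), its determinant is at least $e^{-2G-I}$. By Hadamard's inequality, its determinant is at most $\prod_ve^{-\delta_v}$. So $\sum_v\delta_v\le2G+I$ at each height. Summing over heights $1,\dots,h$ completes the proof. ∎

**Proof of Theorem 3.** Take $U$, $Z$, $q$, $G$ and $s$ as in Lemmas 2 and 3. Property 2 of Lemma 2 lets us apply Lemma 6 to both $U$ and $Z$ with the same $G$. With the triangle inequality, this bounds the contribution of the low sites to $D(A_Z,A_U)$. Each high site contributes at most $d(A_Z,A_U)$. Thus
$$s\le2h(2G+I)+2I\log I+\min\{h^2,I\}\big(2q+2\log(eI^2)\big)+2.$$
Using $q\le2G/m$, $m\ge h$ and (5), we get $s\le8hG+C_\Delta hI$. By Lemma 5 and (5), the bracket in (2) is at most
$$\Big(\frac{C_\Delta h}m-\frac12\Big)G+\frac{C_\Delta hI}m.$$
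The first term is nonpositive once $m\ge2C_\Delta h$. Now apply (3). ∎

### A.4 Proof of Corollary 1

Suppose $\delta n\ge8m+4$, so that $r+4m\le(1-\alpha+\delta/2)n$. By Hoeffding's inequality, any fixed ellipsoid of probability at least $1-\alpha+\delta$ contains $r+4m$ sample points with probability at least $1-e^{-n\delta^2/2}$. Take ellipsoids whose volumes decrease to $\mathrm{OPT}(P)$. For a procedure with slack $4m$ and excess $b$, this gives
$$\mathbb P\{\operatorname{vol}\mathcal C\le e^b\,\mathrm{OPT}(P)\}\ge1-e^{-n\delta^2/2}.$$

Discard data if necessary so that $n\le I$; each hypothesis of the corollary is preserved. In the three cases, take
$$m=\lceil4\sqrt p\rceil,\qquad m=\lceil\sqrt{nh}\rceil,\qquad m=\lceil\sqrt{n\log I}\rceil,$$
respectively. Then $n\to\infty$ and $m/n\to0$. Theorems 2(a), 3 and 2(b), respectively, give $b/I\to0$. ∎

### A.5 Proof of Theorem 4

**Lemma 7.** For each family in Theorem 4, there are sets of sites $P_1,\dots,P_k$, each of size greater than $k$, with the following property. Draw $\theta_1,\dots,\theta_k$ independently, with $\theta_j$ uniform on $[1,2]^{P_j}$ and zero elsewhere. Almost surely there is a matrix $R=R(\theta)$ such that:

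- $\det R=1$;
- at least $I-k$ rows of $R$ annihilate all the $\theta_j$;
- $R^\top\Lambda R$ belongs to the family for every positive diagonal $\Lambda$.

*Proof.* We describe row $v$ as a linear form, equal to $x_v$ unless specified otherwise. In each case $R$ is unit triangular in a suitable order of the sites.

*Family 1.* Put $\ell=h-1$. By minimality of $h$, more than $\ell^2$ sites have height greater than $\ell$. Link each non-source site to one parent of largest height. This partitions the network into flow paths along which the heights are $1,2,3,\dots$. The paths with more than $\ell$ sites have total size greater than $\ell^2$. Cutting them into pieces of exactly $\ell$ sites discards at most half of their sites, so it yields more than $\ell/2$ pieces.

Let $P_1,\dots,P_k$ be $k=\lfloor\ell/2\rfloor$ of these pieces. For consecutive sites $u\to v$ of $P_j$, take row $v$ to be $x_v-(\theta_{j,v}/\theta_{j,u})x_u$. Only the rows of the $k$ initial sites fail to annihilate all the $\theta_j$.

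*Family 2.* Put $\ell=k+1$ and root a spanning tree. Repeatedly remove a minimal descendant subtree having at least $\ell$ vertices. Each removed subtree has at most $\Delta\ell$ vertices. Since $k\Delta\ell\le I$, we obtain $k$ disjoint subtrees $P_j$. Use the same rows as above, with $u$ the parent of $v$ within $P_j$.

*Family 3.* Put $\ell=\lfloor\sqrt{WI}\rfloor+1$, so that $W<\ell\le I$. Take $\lfloor I/\ell\rfloor$ disjoint intervals of $\ell$ sites, and use each interval as $P_j$ for $W$ values of $j$. Then $k=W\lfloor I/\ell\rfloor<\ell$. Since $p\le2WI$, we also have $k\ge\sqrt{WI}/4\ge\sqrt p/6$.

Almost surely, the $W$ vectors of an interval are linearly independent on every $W$ consecutive coordinates of that interval. On their span, each coordinate after the first $W$ is thus a linear function of the preceding $W$. Use these relations as rows.

*Family 4.* Let every $P_j$ consist of all the sites. Almost surely, the outlet coordinate is a linear function of the other coordinates on the span of the $I-1$ vectors. Use this relation as the outlet row. ∎

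**Proof of Theorem 4.** Let $M\ge1$ and $\gamma=3I^2\max_{u,v}|R_{uv}|$. Set $\Lambda_{vv}=\gamma^{-2}$ on $I-k$ annihilating rows, and $\Lambda_{vv}=(\gamma M)^{-2}$ on the other $k$ rows. Then $A_\theta=R^\top\Lambda R$ is admissible.

On each cube $M\theta_j+[0,1]^I$, every row contributes at most $I^{-2}$ to the quadratic form. So $E(A_\theta)$ contains all these cubes. Moreover,
$$\operatorname{vol}E(A_\theta)=c(\theta)M^k,$$
where $c(\theta)$ is almost surely finite and does not depend on $M$. For fixed $b$, it follows that
$$\mathbb P\{e^b\operatorname{vol}E(A_\theta)\le M^{k+1/2}\}\to1\qquad\text{as }M\to\infty.\tag{7}$$
On the other hand, let $\xi$ be independent and uniform on $[0,1]^I$. Since $|P_j|>k$, the random vector $M\theta_j+\xi$ has density at most $M^{-k-1}$.

(a) Given $\theta$, sample i.i.d. copies of $M\theta_J+\xi$, with $J$ uniform on $\{1,\dots,k\}$. With probability at least $1-n/k$, the test label $J$ differs from all the calibration labels. Given such labels, the test point is independent of $\mathcal C$ and has density at most $M^{-k-1}$. Averaging validity over $\theta$ gives
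$$1-\alpha\le\mathbb P\{\operatorname{vol}\mathcal C>M^{k+1/2}\}+\frac nk+M^{-1/2}.$$
By (7), for large $M$ the event $\operatorname{vol}\mathcal C>e^b\operatorname{vol}E(A_\theta)$ has probability greater than $(1-\alpha)/2$. This also holds conditionally on some fixed $\theta$.

(b) Suppose $t\le k-2$, and put $k'=\min\{k,r+t+1\}$. Form $n+1$ independent points:

- $M\theta_j+\xi_j$ for $j=1,\dots,k'$;
- $r+t+1-k'$ copies of the origin;
- $n-r-t$ uniform points of $[0,M]^I$.

Put them in uniformly random order, which makes them exchangeable. Any $n$ of them include $r+t$ points of $E(A_\theta)$. By the assumed volume guarantee and (7), $\operatorname{vol}\mathcal C\le M^{k+1/2}$ with probability tending to one.

Condition on the order. Unless the test point is one of the copies of the origin, it is independent of $\mathcal C$ and has density at most $M^{-k-1}$; here we use $I>k$. Its probability of being covered therefore tends to zero. There are at most $r-1$ copies of the origin, so the limiting coverage is at most $(r-1)/(n+1)<1-\alpha$. This contradicts validity. ∎

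### A.6 Proof of Theorem 5

We use the Rogers–Shephard inequality [17]. For a convex body $Q\subset\mathbb R^I$, a $j$-dimensional subspace $F$ and any $y$,
$$\operatorname{vol}_j(\mathrm{proj}_FQ)\ \operatorname{vol}_{I-j}\big(Q\cap(y+F^\perp)\big)\le\binom Ij\operatorname{vol}Q.$$

**The distribution.** Put $M=I^4$, $\Gamma_i=Me_i+[0,1]^I$ and $k=\lfloor aI/32\rfloor\ge aI/64$. Draw a uniformly random set $\mathcal J$ of $k$ sites. Given $\mathcal J$, each residual is uniform on $\Gamma_J$, where $J$ is uniform on $\mathcal J$.

Take the axis-aligned ellipsoid $E(A)$ with semi-axes $2M\sqrt I$ on $\mathcal J$ and $\sqrt I$ elsewhere. It is admissible, contains the support, and has $\kappa(A)\le I^5$. Its volume satisfies
$$\operatorname{vol}E(A)\le(2\pi e)^{I/2}(2M)^{aI/32}.\tag{8}$$

**A valid set meets many cubes.** Call $\Gamma_i$ *occupied* if $\operatorname{vol}(\mathcal C\cap\Gamma_i)\ge a/8$, and let $\nu$ be the number of occupied cubes. The test label repeats a calibration label with probability at most $n/k\le a/4$. Otherwise, given the calibration data, it is by symmetry uniform on the unseen sites. There are at least $I/2$ of these, so the conditional coverage is at most $2\nu/I+a/8$. This is at most $a/4$ when $\nu\le aI/16$. Validity therefore forces
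$$\mathbb P\{\nu>aI/16\}\ge a/2.$$

**Convexity forces large volume.** On this event, put $j=\nu-1\ge3aI/64$. Let $Q$ be the closed convex hull of the parts of $\mathcal C$ in the occupied cubes. Since $\mathcal C$ is convex, $\operatorname{vol}Q\le\operatorname{vol}\mathcal C$.

Single out one occupied cube, and let $F$ be spanned by the coordinate vectors indexing the other $j$. By Fubini's theorem in the chosen unit cube, some section of $Q$ parallel to $F^\perp$ has volume at least $a/8$.

Pick one point of $Q$ in each occupied cube, and project these points to $F$. They span a simplex whose edge matrix is $M$ times the identity plus a matrix with entries in $[-1,1]$. Its volume is at least $(M-I)^j/j!\ge(M/(2I))^j$. The Rogers–Shephard inequality now gives
$$\operatorname{vol}\mathcal C\ge2^{-I}\,\frac a8\,\Big(\frac M{2I}\Big)^{3aI/64}.$$

Divide by (8) and take $I$-th roots, using $a/8\ge1/I$. The ratio of volume radii is at least $c\,(M/I^3)^{a/64}=c\,I^{a/64}$. This has probability at least $a/2$ on average over $\mathcal J$, and hence for some fixed $\mathcal J$. ∎
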